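# Inference for the panel ARMA–GARCH model when $N$ is large and $T$ is arbitrary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the panel ARMA–GARCH model with $N$ individuals, $T$ periods, and fixed effects in both mean and variance. The inference of Su and Zhu (2024) for this model needs $N/T$ to stay bounded. We remove this requirement by constructing moment conditions that hold exactly, whatever the fixed effects and unobserved initial values are. The resulting two-step estimator is $\sqrt{NT}$-consistent and asymptotically centered normal as $N\to\infty$ along every sequence $T\ge T_0$, where $T_0$ depends only on the model orders. In particular, $T$ can be fixed. This result uses moments of order $4+\delta$ for the ARMA parameters and $8+\delta$ for the GARCH parameters. Under $4+\delta$ moments alone, a second estimator attains the optimal instrumental-variable variance when $\log N=o(T)$. In the AR–ARCH case it does so whenever $T\to\infty$.

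## 1 Introduction

Many economic panels follow a large number of individuals for a modest number of periods, and show persistence in both level and volatility. Let $y_{it}$ be the outcome and $x_{it}$ a vector of exogenous variables, for $i=1,\dots,N$ and $t=1,\dots,T$. The simplest description of such data is
$$y_{it}=\mu_{0i}+x_{it}'\beta_0+\phi_0y_{i,t-1}+u_{it}.$$
Estimating the effects $\mu_{0i}$ leaves a bias of order $1/T$ in the common parameters (Neyman and Scott, 1948; Nickell, 1981). This bias exceeds the standard error once $N$ is much larger than $T$.

Two lines of work address the problem. The first reduces the bias as $T$ grows (Hahn and Kuersteiner, 2002; Dhaene and Jochmans, 2015). Higher-order orthogonalization (Bonhomme, Jochmans and Weidner, 2024; Bonhomme, Jochmans, Newey and Weidner, 2026) goes further, but each fixed order still needs $N$ to be at most a power of $T$. The second line seeks moment conditions free of the effects (Arellano and Bond, 1991; Ahn and Schmidt, 1995). Bonhomme, Dano and Graham (2025) characterize such conditions when the outcome distribution is parametric.

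Less is known about volatility. Meghir and Pistaferri (2004) and Hospido (2012) treat ARCH-type panels by moment conditions and by bias correction, respectively. Pakel, Shephard and Sheppard (2011) study long GARCH panels. Bai and Mones (2026) estimate ARMA dynamics with interactive effects for fixed $T$, and leave the parameters of conditional heteroskedasticity as an open question. The closest work is Su and Zhu (2024), who introduce the panel ARMA–GARCH model. Their Theorems 4.1 and 4.4 give biased normal limits for a least squares (LS) estimator and a variance-targeting quasi-maximum likelihood (VT-QML) estimator when $N/T$ has a finite limit. Their bias corrections work in that same regime.

We make three contributions.

First, we obtain centered normal inference for all common parameters with no condition linking $N$ and $T$. The innovation law is unknown and may be skewed. To our knowledge, no earlier estimator of this model is shown to be consistent for fixed $T$. For the GARCH parameters, asymptotic normality in this generality requires eighth moments.

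Second, we supply the two tools behind this result. One is a family of bilinear forms that identifies an ARMA structure globally and contains no squared innovation. The other replaces each latent disturbance by four observable proxies whose errors lie in disjoint future windows. Products of the proxies are exactly unbiased for products of squared disturbances.

Third, with only $4+\delta$ moments, we extend the admissible range from $N=O(T)$ to $\log N=o(T)$. The asymptotic variance attained is optimal in a class that includes the LS and VT-QML variances.

Several ingredients are borrowed:

- Forward transformations come from Hayashi and Sims (1983) and Arellano and Bover (1995). Hayakawa (2009) combines them with backward-looking instruments.
- Quadratic moments without squares appear in Kuersteiner and Prucha (2020), and products of separately estimated effects in Kline, Saggio and Sølvsten (2020).
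- Estimating GARCH through the ARMA form of the squares follows Baillie and Chung (2001) and Kristensen and Linton (2006). Self-weighting follows Ling (2007).
- Optimal instruments are those of Godambe (1985) and Li and Turtle (2000). Rounding a pilot estimator is due to Le Cam (1960).

Section 2 defines the model and estimators, Section 3 presents the two tools, Section 4 gives the asymptotics, and Section 5 concludes. All proofs are in the supplementary materials.

Below, $B$ is the lag operator, $\Delta=1-B$, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_p$ is the $L_p$-norm, and $G^+=(G'G)^{-1}G'$. A polynomial is *stable* if it equals one at zero and has no root in $|z|\le1$. The constants $C<\infty$ and $\rho\in(0,1)$ never depend on $i,t,N,T$, and the index $i$ is often dropped. We write $Z_N\approx N(0,\Sigma_N)$ if $\Sigma_N$ is bounded and $Z_N\to_d N(0,\Sigma)$ along every subsequence on which $\Sigma_N\to\Sigma$.

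## 2 The model and its estimation method

### 2.1 The panel ARMA–GARCH model

Let $\phi(z)=1-\sum_{j=1}^P\phi_jz^j$, $\psi(z)=1+\sum_{j=1}^Q\psi_jz^j$, $\tau(z)=\sum_{j=1}^L\tau_jz^j$ and $\nu(z)=1-\sum_{j=1}^K\nu_jz^j$, with $L\ge1$. The model is
$$\phi_0(B)y_{it}=\mu_{0i}+x_{it}'\beta_0+\psi_0(B)u_{it},\qquad u_{it}=\sqrt{h_{it}}\,\epsilon_{it},\qquad \nu_0(B)h_{it}=\varpi_{0i}+\tau_0(B)u_{it}^2 .$$
The common parameter is $\theta=(\lambda',\zeta')'$, with $\lambda=(\beta',\phi',\psi')'\in\Theta_\lambda$ and $\zeta=(\tau',\nu')'\in\Theta_\zeta$. Put $\omega_{0i}=\mathrm Eu_{it}^2$, $R=\max(L,K)$, $\alpha(z)=\nu(z)-\tau(z)$ and $v_{it}=u_{it}^2-h_{it}$. Then
$$\alpha_0(B)u_{it}^2=\varpi_{0i}+\nu_0(B)v_{it}.\tag{2.1}$$
Both $u_{it}$ and $v_{it}$ are martingale differences for the $\sigma$-fields $\mathcal F_{it}$ generated by $\{\epsilon_{is}\}_{s\le t}$ and the whole path of $x_i$.

### 2.2 The two-step estimation method

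For a polynomial $M$ of degree at most $k$ with $M(0)=1$, let $\pi_M$ be the Taylor polynomial of order $2k+1$ of $1/\{(1-z)M(z)\}$. For two sequences $a$ and $a^*$, define the vectors
$$F_t^{p,k}(a,a^*)=\big(a_t\,a^*_{t-k-1-j}\big)_{j=1}^p,\qquad H_t^k(M;a,a^*)=\big(\{\pi_M(B)a_t\}\,a^*_{t-j}\big)_{j=1}^k .$$

In the first step, put $q=Q+1$ and $d_t(\lambda)=\phi(B)\Delta y_t-\Delta x_t'\beta$. Let $Z_t$ collect $\Delta y_{t-q-j}$ for $1\le j\le2P$ and $\Delta x_{t-q-j}$ for $1\le j\le P$. Let $\tilde x_t$ be $x_t$ minus its average over dates $P+1,\dots,T$. With $t_1=2P+2Q+3$, let $g_{1i}(\lambda)$ stack the three blocks
$$\sum_{t=t_1}^TZ_td_t(\lambda),\qquad \sum_{t=P+1}^T\tilde x_t\{\phi(B)y_t-x_t'\beta\},\qquad \sum_{t=t_1}^TH_t^Q\big(\psi;d(\lambda),d(\lambda)\big).$$
For every moment function $g_{ji}$, write $\bar g_j=(NT)^{-1}\sum_ig_{ji}$. Our ARMA estimator is $\hat\lambda=\arg\min_{\Theta_\lambda}|\bar g_1(\lambda)|$.

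In the second step, fix a date $t$. For $j=1,\dots,4$, set $\check u_s^{(j)}=0$ on the window $t+(j-1)q<s\le t+jq$. Define its earlier values by running the recursion
$$(1-B)\psi(B)\check u_s^{(j)}=d_s(\lambda),\qquad s\le t+jq,\tag{2.2}$$
backward in time. This is possible because $(1-z)\psi(z)$ has degree exactly $q$. For $s\le t$, put
$$X_s=\check u_s^{(1)}\check u_s^{(2)},\quad X_s^*=\check u_s^{(3)}\check u_s^{(4)},\quad \xi_s=\alpha(B)\Delta X_s,\quad \xi_s^*=\alpha(B)\Delta X_s^* .$$
Let $\eta_t(\theta)$ stack $F_t^{R,K}(\xi,\xi^*)$ and $H_t^K(\nu;\xi,\xi^*)$. It involves $X_s$ and $X_s^*$ only for $t-n\le s\le t$, where $n=3R+2$. For a constant $c\ge0$ and $J=P+Q+5$, define
$$g_{2i}(\theta)=\sum_{t=n+J+2}^{T-4q}w_t\,\eta_t(\theta),\qquad w_t=\exp\Big\{-c\sum_{j=1}^J(\Delta y_{t-n-j})^2\Big\}.$$
All these sums are observable, and they are nonempty if
$$T\ge T_0:=2P+5Q+3R+13 .$$

Put $r_N=\exp\{-\sqrt{\log(NT)}\}$. For $c=0$, the estimator $\hat\zeta^{(0)}$ minimizes $|\bar g_2(\hat\lambda,\zeta)|$ over $\Theta_\zeta$. For $c>0$, the estimator $\hat\zeta^{(c)}$ minimizes it over the points of $\Theta_\zeta$ within $r_N$ of $\hat\zeta^{(0)}$. Write $\hat\theta^{(c)}=(\hat\lambda',\hat\zeta^{(c)\prime})'$.

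### 2.3 The optimal-instrument estimation method

When $T$ grows, the precision can be optimized. Let $\gamma(z)=\tau(z)/\nu(z)$ and $\dot\gamma=\partial\gamma/\partial\zeta$, so that $h_t=b_i+\gamma_0(B)u_t^2$ with $b_i=\omega_{0i}\{1-\gamma_0(1)\}$. Put $x_t^\circ=x_t-T^{-1}\sum_{s=1}^T\mathrm Ex_s$ and $\tilde u_t=\gamma_0(B)u_t$. Define $f_t=U_t+\chi_t$, where $U_t$ and $\chi_t$ are partitioned like $\lambda$:
$$U_t=\Big(0,\ \{\phi_0(B)^{-1}u_{t-j}\}_{j=1}^P,\ \{\psi_0(B)^{-1}u_{t-j}\}_{j=1}^Q\Big),$$
$$\chi_t=\Big(\psi_0(B)^{-1}x_t^\circ,\ \{(\phi_0\psi_0)(B)^{-1}\beta_0'x_{t-j}^\circ\}_{j=1}^P,\ 0\Big).$$
Next let $S_t=\mathrm{diag}(h_t^{1/2},h_t)$, $\Upsilon=\mathrm{Var}\{(\epsilon_t,\epsilon_t^2)'\}$, $V_t=S_t\Upsilon S_t$, and
$$A_t=\begin{pmatrix}1&0\\-2\tilde u_t&1\end{pmatrix},\qquad D_t[f]=\begin{pmatrix}f_t'&0\\-2\gamma_0(B)(u_tf_t')&\dot\gamma_0(B)'u_t^2\end{pmatrix},\qquad D_t=D_t[f].$$
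Here $V_t$ is the conditional variance of $(u_t,v_t)'$. The matrices $A_t$ and $D_t$ measure its sensitivity to the fixed effects and to $\theta$, respectively. The ideal instrument is
$$W_t=V_t^{-1}(D_t-A_t\Lambda_i),\qquad \Lambda_i=\{\mathrm E(A_t'V_t^{-1}A_t)\}^{-1}\mathrm E(A_t'V_t^{-1}D_t[U]).$$

Put $\ell=\log T$. Let $m=\lceil T/\ell\rceil$ if $Q=K=0$, and $m=\lceil T/\ell+\sqrt{T\log N}\rceil$ otherwise. Split the dates into consecutive blocks $I_0,I_1,I_2,I_3$, where $I_0$, $I_2$ and $I_3$ have length $m$. With all filters started from zero at date 1, define
$$e_t(\lambda)=\psi(B)^{-1}\{\phi(B)y_t-x_t'\beta\},\qquad s_t(\theta)=\{1-\gamma(B)\}(e_t-\bar e)^2,\qquad \mathcal E_t(\theta)=(e_t-\bar e,\ s_t-\bar s)'.$$
Here $\bar e$ is the average of $e_t$ over $I_3$, and $\bar s$ is the average of $s_t$ over $I_2$.

To estimate $W_t$, round $\hat\theta^{(0)}$ to the nearest point $\theta^*$ of the lattice with mesh $r_N$. Make the following substitutions, again starting all filters at date 1:

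- Replace $\theta_0$ by $\theta^*$, and center $x_t$ at its sample mean.
- Replace $u_t$ by $\hat u_t$, which is $e_t(\lambda^*)$ minus its average over $I_0$.
- Replace $\omega_{0i}$ by the average of $\hat u_t^2$ over $I_0$. This gives $\hat b_i$ and $\hat h_t$.
- Replace $\Upsilon$ by the average over $I_0$ of the outer product of $(\hat u_t/\hat h_t^{1/2},\hat u_t^2/\hat h_t-1)'$.
- Replace the expectations in $\Lambda_i$ by averages over $I_0$.

Clip each entry of the result to $[-\ell,\ell]$ and call it $\hat W_t$. Set $\hat W_t=0$ if an inverse fails to exist. Finally, let
$$g_{3i}(\theta)=\sum_{t\in I_1}\hat W_t'\mathcal E_t(\theta),\qquad \hat\theta_E=\arg\min_{\theta\in\Theta_\lambda\times\Theta_\zeta,\ |\theta-\hat\theta^{(0)}|\le r_N}|\bar g_3(\theta)| .$$

## 3 The properties of the bilinear forms

The first lemma is applied to the mean equation and again to (2.1).

**Lemma 3.1.** *Let $\Phi_0$ and $M_0$ be coprime stable polynomials of degrees exactly $p$ and $k$, and let $e_t$ be white noise with variance $\sigma^2$. Put*
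$$a_t^\Phi=\Phi(B)(1-B)M_0(B)\Phi_0(B)^{-1}e_t,\qquad a^0=a^{\Phi_0}.$$

*(i) Each entry of $F_t^{p,k}(a^0,a^0)$ and $H_t^k(M_0;a^0,a^0)$ is a linear combination of products $e_se_{s'}$ with $s\ne s'$ and $t-2k-2-\max(p,k)\le s,s'\le t$.*

*(ii) Let $\Phi$ and $M$ range over compact sets of stable polynomials of degrees at most $p$ and $k$. Then*
$$\min\{|\mathrm EF_t^{p,k}(a^\Phi,a^\Phi)|,\ |\mathrm EF_t^{p,k}(a^\Phi,a^0)|\}\ge\sigma^2|\Phi-\Phi_0|/C,$$
$$|\mathrm EH_t^k(M;a^0,a^0)|\ge\sigma^2|M-M_0|/C.$$

Part (i) makes the moments exactly centered, even after weighting by the past. Part (ii) gives global identification. The second lemma lets us apply both parts to the unobserved $u_t^2$.

**Lemma 3.2.** *If $\mathrm Eu_t^4<\infty$ and $\lambda=\lambda_0$, then $\mathrm E(X_sX_{s'}^*\mid\mathcal F_t)=u_s^2u_{s'}^2$ for all $s,s'\le t$.*

No symmetry of $\epsilon_{it}$ is needed. The identity removes $\mu_{0i}$ and the unknown moving-average state together.

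## 4 The asymptotics of all proposed estimators

### 4.1 The technical assumptions

**Assumption 4.1.**

(i) $\Theta_\lambda$ and $\Theta_\zeta$ are compact, and $\theta_0$ is interior. The $\mu_{0i}$ are bounded, and the $\omega_{0i}$ lie in a compact subset of $(0,\infty)$.

(ii) On $\Theta_\lambda$, the polynomials $\phi$ and $\psi$ are stable and coprime, with degrees exactly $P$ and $Q$.

(iii) On $\Theta_\zeta$, the entries of $\zeta$ are nonnegative and sum to less than one. The polynomials $\tau_0$ and $\nu_0$ are coprime.

**Assumption 4.2.**

(i) The $\epsilon_{it}$ are i.i.d. with mean zero, variance one, and at least three support points. The process $u_{it}$ is the stationary solution, and $y_{it}$ is the causal solution.

(ii) The $x_{it}$, $t\in\mathbb Z$, are mutually independent, possibly nonrandom, and independent of the errors.

(iii) $u_{it}$ and $x_{it}$ are uniformly $L_{4+\delta}$-bounded for some $\delta\in(0,1]$.

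(iv) The smallest eigenvalue of $(NT)^{-1}\sum_i\sum_{t>P}\mathrm E\tilde x_{it}\tilde x_{it}'$ is bounded away from zero.

**Assumption 4.3.** $N\to\infty$, and $T=T_N\ge T_0$.

Assumptions 4.1–4.2 follow the setting of Su and Zhu (2024). They impose the moment bound on $u_{it}$ through their Condition 2 (see their Remark 1), and (iv) takes the place of their nonsingular Hessian. We read strict exogeneity as independence, and we exclude two-point errors. Assumption 4.3 replaces their requirement that $N/T$ have a finite limit.

### 4.2 The asymptotics for the panel ARMA specification

Let $G_1=\mathrm E\,\partial\bar g_1(\lambda_0)/\partial\lambda'$ and $\iota_{1i}=-G_1^+g_{1i}(\lambda_0)$. We show that
$$\sqrt{NT}(\hat\lambda-\lambda_0)=\frac1{\sqrt{NT}}\sum_{i=1}^N\iota_{1i}+o_p(1),\qquad \mathrm E\iota_{1i}=0.\tag{4.1}$$
Unlike the LS expansion, (4.1) has no term of order $\sqrt{N/T}$. Put $\Sigma_1=(NT)^{-1}\sum_i\mathrm E\iota_{1i}\iota_{1i}'$. Let $\hat\Sigma_1$ be its sample version, obtained by dropping all expectations and inserting $\hat\lambda$.

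**Theorem 4.1.** *Under Assumptions 4.1–4.3,*
$$\sqrt{NT}(\hat\lambda-\lambda_0)\approx N(0,\Sigma_1)\qquad\text{and}\qquad\hat\Sigma_1-\Sigma_1\to_p0.$$

### 4.3 The asymptotics for the panel GARCH specification

Let $G_2$ and $G_{21}$ be the expected derivatives of $\bar g_2$ at $\theta_0$ with respect to $\zeta$ and $\lambda$. Define
$$\iota_{2i}=-G_2^+\{g_{2i}(\theta_0)+G_{21}\iota_{1i}\},\qquad \iota_i=(\iota_{1i}',\iota_{2i}')',\qquad \Sigma=\frac1{NT}\sum_i\mathrm E\iota_i\iota_i'.$$
Let $\hat\Sigma$ be the sample version of $\Sigma$ at $\hat\theta^{(c)}$.

**Assumption 4.4.** The $x_{it}$ are uniformly $L_{8+\delta}$-bounded, and one of the following holds.

(a) $c=0$, and $u_{it}$ is uniformly $L_{8+\delta}$-bounded.

(b) $c>0$, and $\epsilon_{it}$ has a density $p_\epsilon$ such that $(1+|z|)^{8+\delta}p_\epsilon(z)$ is bounded and integrable. Moreover, the smallest singular value of $G_2$ is bounded away from zero.

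Case (b) covers normal errors and Student errors with more than eight degrees of freedom, and it places no further restriction on $\zeta_0$. Its rank condition restricts only the choice of $c$.

**Proposition 4.1.** *Under Assumptions 4.1–4.3, the rank condition in (b) holds for all sufficiently small $c\ge0$. If $G_2$ converges for every $c>0$, the condition holds for all but countably many $c>0$.*

Our main result is the following.

**Theorem 4.2.** *Under Assumptions 4.1–4.3, $\hat\zeta^{(0)}-\zeta_0=O_p\{(NT)^{-\delta/(4+\delta)}\}$. If Assumption 4.4 also holds, then*
$$\sqrt{NT}\,(\hat\theta^{(c)}-\theta_0)\approx N(0,\Sigma)\qquad\text{and}\qquad\hat\Sigma-\Sigma\to_p0 .$$

**Remark 1.** The theorem covers fixed $T$, slowly growing $T$, and $T$ much larger than $N$, with one estimator and one variance formula. For the ARMA(1,1)–GARCH(1,1) model, $T_0=23$; we have not tried to minimize it. Wald inference is valid whenever $\Sigma$ stays nonsingular.

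### 4.4 The asymptotics of the optimal-instrument estimator

Let $\mathcal I=(NT)^{-1}\sum_{i=1}^N\sum_{t=1}^T\mathrm E(W_{it}'V_{it}W_{it})$. The next theorem does not use Assumption 4.4.

**Theorem 4.3.** *Suppose that Assumptions 4.1–4.3 hold and $T\to\infty$. Suppose also that either $\log N=o(T)$ or $Q=K=0$. Then $\mathcal I$ and $\mathcal I^{-1}$ are bounded,*
$$\mathcal I^{1/2}\sqrt{NT}(\hat\theta_E-\theta_0)\to_dN(0,I),\qquad\text{and}\qquad \partial\bar g_3(\hat\theta_E)/\partial\theta'+\mathcal I\to_p0 .$$

**Proposition 4.2.** *In the setting of Theorem 4.3, let $\tilde W_t$ be any $\mathcal F_{t-1}$-measurable instrument with $\|S_t\tilde W_t\|_2\le C$ and $\sup_i|T^{-1}\sum_t\mathrm E\tilde W_t'A_t|\to0$. Let $\tilde\Gamma$ and $\tilde\Omega$ be the averages over $(i,t)$ of $\mathrm E\tilde W_t'D_t$ and $\mathrm E\tilde W_t'V_t\tilde W_t$. If $\tilde\Gamma^{-1}$ is bounded, then*
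$$\tilde\Gamma^{-1}\tilde\Omega\,\tilde\Gamma^{-1\prime}\succeq\mathcal I^{-1}-o(1)I .$$

**Remark 2.** The LS and VT-QML variances have this sandwich form. Let $\Pi_t=h_t^{-2}\partial h_t/\partial\zeta$, with $\omega_{0i}$ held fixed. The LS score has the leading term $\sum_tf_tu_t$, and the GARCH score is proportional to $\sum_t\Pi_tv_t$. By (2.1), variance targeting adds $-\mathrm E(\Pi_t)\sum_tv_t$ to the latter at first order. Demeaning adds $2\mathrm E(\Pi_t\tilde u_t)\sum_tu_t$. The corresponding instrument is
$$\tilde W_t=\begin{pmatrix}f_t'&2\mathrm E(\Pi_t\tilde u_t)'\\0&(\Pi_t-\mathrm E\Pi_t)'\end{pmatrix},$$
and it satisfies the orthogonality condition. So the wider range of $N$ in Theorem 4.3 costs no asymptotic precision relative to the bias-corrected estimators of Su and Zhu (2024).

## 5 Conclusion

Centered $\sqrt{NT}$ inference in the panel ARMA–GARCH model does not require any relation between $N$ and $T$. When $\log N=o(T)$, it is available with $4+\delta$ moments and optimal instruments.

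Two questions remain open when $T=O(\log N)$ and either $Q$ or $K$ is positive. We do not know whether the eighth moments can be avoided for the GARCH parameters, or whether the variance $\mathcal I^{-1}$ is attainable. Our results are asymptotic, and finite-sample performance has not been examined.

## Supplementary materials

### A. General tools

Burkholder's inequality gives, for martingale differences $Z_t$ and $p>1$,
$$\Big\|\sum_{t\in I}Z_t\Big\|_p\le C|I|^{\max(1/2,1/p)}\sup_t\|Z_t\|_p.\tag{A.1}$$
Splitting the dates into residue classes extends (A.1) to $\mathcal F_{t+k}$-measurable $Z_t$ with $\mathrm E(Z_t\mid\mathcal F_{t-k})=0$, for fixed $k$. Applied across $i$, it gives a law of large numbers (LLN) for independent variables that are uniformly $L_p$-bounded.

For a function $Z_t$ of $(\epsilon_s,x_s)_{s\le t}$, let $Z_t^{[k]}$ be its value after the arguments dated $t-k$ or earlier are replaced by independent copies. Following Wu (2005), say that $Z$ has *short memory* if $\mathrm E|Z_t|^a\le C$ and $\mathrm E|Z_t-Z_t^{[k]}|^a\le C\rho^k$ for some $a\in(0,1]$.

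**Lemma A.1.** *The processes $x,u,h$ have short memory. This property is preserved by sums, products, Lipschitz maps, and filters with geometrically decaying coefficients. If $Z$ has short memory and is $L_{p'}$-bounded with $p'>p>1$, then $\|\sum_{t\in I}(Z_t-\mathrm EZ_t)\|_p\le C|I|^{\max(1/2,1/p)}$.*

*Proof.* Let $h'$ be the coupled volatility and $\delta_s=\mathrm E|h_s-h_s'|\le2\omega_{0i}$. More than $R$ dates after the cut, $\delta_s\le\sum_j(\tau_{0j}+\nu_{0j})\delta_{s-j}$, so $\delta_s$ decays geometrically. Also $\mathrm E|u_s-u_s'|^2\le\delta_s$ after the cut. The closure properties follow from the Cauchy–Schwarz inequality and subadditivity of $|\cdot|^a$.

For the last claim, interpolation gives $\|Z_t-Z_t^{[k]}\|_p\le C\rho^k$. Let $\mathcal G_t$ be generated by $(\epsilon_s,x_s)_{s\le t}$. The differences $\mathrm E(Z_t\mid\mathcal G_{t-k})-\mathrm E(Z_t\mid\mathcal G_{t-k-1})$ then have $L_p$-norm at most $C\rho^k$. Apply (A.1) for each $k$ and sum over $k$. ∎

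**Lemma A.2.** *Let $G$ be bounded, with smallest singular value bounded away from zero. Suppose that $\sup_{|\theta-\theta_0|\le a_N}|\partial\bar g/\partial\theta'-G|=o_p(1)$ and $\bar g(\theta_0)=o_p(a_N')$. Suppose that, with probability tending to one, $|\hat\theta-\theta_0|\le a_N$ and $\hat\theta$ minimizes $|\bar g|$ over a set containing the $a_N'$-ball around $\theta_0$. Then*
$$\hat\theta-\theta_0=-\{G^++o_p(1)\}\bar g(\theta_0).$$

*Proof.* We have $\bar g(\hat\theta)=\bar g(\theta_0)+\{G+o_p(1)\}(\hat\theta-\theta_0)$ and $|\bar g(\hat\theta)|\le|\bar g(\theta_0)|$. Hence $|\hat\theta-\theta_0|\le C|\bar g(\theta_0)|$ with probability tending to one, and $\hat\theta$ is interior. The first-order condition $\{G+o_p(1)\}'\bar g(\hat\theta)=0$ gives the result. ∎

### B. Proofs for Section 3

*Proof of Lemma 3.1.* Put $N_0(z)=(1-z)M_0(z)$, so that $a_t^0=N_0(B)e_t$ involves lags $0,\dots,k+1$ of $e$.

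(i) The two factors of each entry of $F$ involve disjoint lags. In $H$, the first factor involves lag $0$ and lags $2k+2,\dots,3k+2$. The second involves only lags in $1,\dots,2k+1$.

(ii) We use the following fact. Let $f$ be rational, with Laurent coefficients $f_j$ on the unit circle. Let $\Psi$ be a polynomial of degree at most $r$ with $\Psi(0)=1$, and suppose that $\Psi f$ contains no power above $z^{l+r}$. If $f_{l+1}=\dots=f_{l+r}=0$, then the recursion $\Psi(B)f_j=0$, valid for $j>l+r$, gives $f_j=0$ for all $j>l$. In particular, $f$ has no pole in $|z|>1$.

Each expectation below is $\sigma^2$ times a vector of Laurent coefficients.

*The form $F(a^\Phi,a^\Phi)$.* Its means are the coefficients $k+2,\dots,k+1+p$ of
$$f(z)=\frac{\Phi(z)N_0(z)}{\Phi_0(z)}\cdot\frac{\Phi(1/z)N_0(1/z)}{\Phi_0(1/z)}.$$
If they vanish, apply the fact with $\Psi=\Phi_0$ and $l=k+1$. The second factor has no zero in $|z|>1$, and $N_0$ is coprime to $\Phi_0$. So $\Phi_0$ divides $\Phi$, which forces $\Phi=\Phi_0$.

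*The form $F(a^\Phi,a^0)$.* Its mean is linear in $\dot\Phi=\Phi-\Phi_0$ and corresponds to $f=\dot\Phi(z)N_0(z)N_0(1/z)/\Phi_0(z)$. If the mean vanishes, the same argument shows that $\Phi_0$ divides $\dot\Phi$. Since $\dot\Phi(0)=0$ and $\deg\dot\Phi\le p$, we get $\dot\Phi=0$. This injective linear map is also the derivative of $\mathrm EF(a^\Phi,a^\Phi)$ at $\Phi_0$, because $a_t^0$ is uncorrelated with every $e_s$ for $s\le t-k-2$.

*The form $H$.* Its means are the coefficients $1,\dots,k$ of $\pi_M(z)N_0(z)N_0(1/z)$. These involve $1/\{(1-z)M(z)\}$ only through order $2k+1$. They therefore equal the corresponding coefficients of
$$f=M_0(z)N_0(1/z)/M(z).$$
If they vanish, the fact with $\Psi=M$ and $l=0$ shows that $f$ has no positive powers. So $M$ divides $M_0$, the quotient has degree zero, and $M=M_0$. The derivative at $M_0$ in a direction $\dot M$ corresponds to $-\dot M(z)N_0(1/z)/M_0(z)$. It vanishes only if $M_0$ divides $\dot M$, that is, only if $\dot M=0$.

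Each map is thus smooth, with a unique zero and an injective derivative there. Compactness gives the stated bounds. ∎

*Proof of Lemma 3.2.* At $\lambda_0$ we have $d_s=(1-B)\psi_0(B)u_s$. So $\check u^{(j)}-u$ solves the homogeneous form of (2.2) and equals $-u$ on window $j$. For $s\le t$, the difference $\check u_s^{(j)}-u_s$ is therefore a nonrandom linear combination of the $u$'s in window $j$. It is $\mathcal F_{t+jq}$-measurable and has mean zero given $\mathcal F_{t+(j-1)q}$.

Condition the product $\check u_s^{(1)}\check u_s^{(2)}\check u_{s'}^{(3)}\check u_{s'}^{(4)}$ successively on $\mathcal F_{t+3q}$, $\mathcal F_{t+2q}$, $\mathcal F_{t+q}$ and $\mathcal F_t$. Each step replaces one proxy by the corresponding $u$. ∎

### C. Proofs for Sections 4.2–4.3

Both $\bar g_1$ and $\bar g_2$ are finite linear combinations of sample averages that do not involve $\theta$, with coefficients smooth in $\theta$. Each average is a mean over $i$ of independent $L_{1+\delta/4}$-bounded variables. Hence $\bar g_j-\mathrm E\bar g_j$ and its first two derivatives tend to zero in probability, uniformly in $\theta$. The derivatives of $\mathrm E\bar g_j$ are bounded. Also, every sum defining $g_{1i}$ or $g_{2i}$ has at least $T/T_0$ terms.

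*Proof of Theorem 4.1.* **Centering.** At $\lambda_0$, the instrument $Z_t$ is $\mathcal F_{t-q-1}$-measurable and $\mathrm E(d_t\mid\mathcal F_{t-q-1})=0$. The second block equals $\sum_t\tilde x_t\psi_0(B)u_t$, a finite sum of martingales. Lemma 3.1(i) applies to the third block. By (A.1),
$$\mathrm Eg_{1i}(\lambda_0)=0,\qquad\|g_{1i}(\lambda_0)\|_{2+\delta/2}\le C\sqrt T.\tag{C.1}$$

**Identification.** For $1\le j\le P$, the variable $d_{t-q-j}(\lambda_0)$ is a fixed linear combination of the entries of $Z_t$. It has mean zero and is independent of $x$. So $\mathrm E\{d_t(\lambda)d_{t-q-j}(\lambda_0)\}$ is the $j$th entry of $\mathrm EF_t^{P,Q}(a^\phi,a^0)$, with $\sigma^2=\omega_{0i}$. Lemma 3.1(ii) and Assumption 4.2(iv) show that the three blocks of $\mathrm E\bar g_1(\lambda)$ have norms at least
$$\frac{|\phi-\phi_0|}C,\qquad \frac{|\beta-\beta_0|}C-C|\phi-\phi_0|,\qquad \frac{|\psi-\psi_0|}C-C|\phi-\phi_0|-C|\beta-\beta_0|.$$
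Thus $|\mathrm E\bar g_1(\lambda)|\ge|\lambda-\lambda_0|/C$ on $\Theta_\lambda$. This yields consistency, and it bounds the singular values of $G_1$ from below.

**Limit law.** Lemma A.2 and (C.1) give (4.1). Lyapunov's theorem for the independent vectors $\iota_{1i}/\sqrt T$ gives the normal limit.

**Variance estimation.** By (C.1), the LLN applies to $g_{1i}(\lambda_0)g_{1i}(\lambda_0)'/T$. Since $\|\sup_\lambda|\partial g_{1i}/\partial\lambda'|\|_2\le CT$,
$$\frac1{NT}\sum_i|g_{1i}(\hat\lambda)-g_{1i}(\lambda_0)|^2=O_p(T)\,|\hat\lambda-\lambda_0|^2=O_p(1/N).$$
The sample Jacobian is consistent, so $\hat\Sigma_1-\Sigma_1\to_p0$. ∎

*Proof of Theorem 4.2.* **Centering.** The entries of $\zeta_0$ are positive because $\zeta_0$ is interior. So $\alpha_0$ and $\nu_0$ are stable and coprime, with degrees exactly $R$ and $K$. By Lemma 3.2 and (2.1), $\mathrm E\{\eta_t(\lambda_0,\zeta)\mid\mathcal F_t\}$ consists of the forms $F_t^{R,K}(a^\alpha,a^\alpha)$ and $H_t^K(\nu;a^\alpha,a^\alpha)$ built on the white noise $v_t$. The weight $w_t$ is $\mathcal F_{t-n-1}$-measurable, so Lemma 3.1(i) gives
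$$\mathrm E\{w_t\eta_t(\theta_0)\mid\mathcal F_{t-n-1}\}=0.\tag{C.2}$$

**The pilot estimator.** Take $c=0$. We have $\mathrm Ev_t^2\ge1/C$, because $\epsilon_t^2$ is nondegenerate. By Lemma 3.1(ii), the two blocks of $\mathrm E\bar g_2(\lambda_0,\zeta)$ have norms at least $|\alpha-\alpha_0|/C$ and $|\nu-\nu_0|/C-C|\alpha-\alpha_0|$. Hence
$$|\mathrm E\bar g_2(\lambda_0,\zeta)|\ge|\zeta-\zeta_0|/C .$$
So $\hat\zeta^{(0)}$ is consistent, and the rank condition on $G_2$ holds at $c=0$. Apply (C.2) and (A.1) with $p=1+\delta/4$, first over $t$ and then over $i$. This gives $\bar g_2(\theta_0)=O_p\{(NT)^{-\delta/(4+\delta)}\}$. The same rate holds for $\bar g_2(\hat\lambda,\zeta_0)$ by Theorem 4.1, and Lemma A.2 proves the first claim.

**A moment bound.** Under Assumption 4.4, we claim that
$$\Big\|\sup_\theta\big\{w_t|\eta_t(\theta)|+w_t|\partial\eta_t(\theta)/\partial\theta'|\big\}\Big\|_{2+\delta/4}\le C.\tag{C.3}$$
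The function $\eta_t$ is a quartic polynomial in finitely many $\Delta x_s$ and $\Delta y_s$, so (C.3) is immediate in case (a).

In case (b), it suffices to bound $\|w_t^{1/4}\Delta y_s\|_{8+\delta}$ for $t-n-J\le s\le t+4q$. For $s<t-n$, the product $w_t^{1/4}\Delta y_s$ is bounded. Each later $\Delta y_s$ is a linear combination of these variables, of the $x$'s, and of the $u_j$ with $j\ge t-n-q$. It remains to treat those $u_j$.

Positivity of the entries of $\zeta_0$ implies $h_{s+1}\le Ch_s(1+\epsilon_s^2)$. Also $\Delta y_s=a+\sqrt{h_s}\epsilon_s$, where $a$ is $\mathcal F_{s-1}$-measurable. Put $c'=c(8+\delta)/4$. For $0<p\le4+\delta/2$,
$$\mathrm E\big\{e^{-c'(\Delta y_s)^2}h_{s+1}^p\mid\mathcal F_{s-1}\big\}\le Ch_s^p\int e^{-c'(a+\sqrt{h_s}z)^2}(1+z^2)^pp_\epsilon(z)\,dz\le Ch_s^{p-1/2}.$$
Let $s_1=t-n-J+4$, so that $s_1\le t-n-q$. For $s_1\le j\le t+4q$, we have $\mathrm E(|u_j|^{8+\delta}\mid\mathcal F_{s_1-1})\le Ch_{s_1}^{4+\delta/2}$. Keep only the four factors of $w_t$ dated before $s_1$, and use the display four times. This gives
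$$\mathrm E\,w_t^{(8+\delta)/4}|u_j|^{8+\delta}\le C\,\mathrm Eh_{s_1-4}^{2+\delta/2}\le C,$$
which proves (C.3).

**Limit law.** By (C.2), (C.3) and (A.1), the vector $g_{2i}(\theta_0)/\sqrt T$ is centered and $L_{2+\delta/4}$-bounded. Moreover,
$$\bar g_2(\hat\lambda,\zeta_0)=\bar g_2(\theta_0)+\{G_{21}+o_p(1)\}(\hat\lambda-\lambda_0).$$
Apply Lemma A.2. When $c>0$, take $a_N=2r_N$ and $a_N'=r_N/2$, which is allowed because $\hat\zeta^{(0)}-\zeta_0=o_p(r_N)$. We obtain
$$\sqrt{NT}(\hat\theta^{(c)}-\theta_0)=(NT)^{-1/2}\sum_i\iota_i+o_p(1).$$
The normal limit and the consistency of $\hat\Sigma$ follow as in Theorem 4.1, using (C.3). ∎

*Proof of Proposition 4.1.* The derivative $\partial\eta_t(\theta_0)/\partial\zeta'$ is $L_{1+\delta/4}$-bounded, and $\mathrm E(1-w_t)\le Cc$. By Hölder's inequality, $G_2(c)\to G_2(0)$ as $c\downarrow0$, uniformly in $N$ and $T$. The rank condition holds at $c=0$, so it holds for small $c$.

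The functions $G_2(c)$ are analytic and uniformly bounded on $\mathrm{Re}\,c>0$. By Vitali's theorem, their limit $G_\infty$ is analytic. The function $\det(G_\infty'G_\infty)$ is positive for small $c>0$, so it has at most countably many zeros. ∎

### D. Proofs for Section 4.4

*Proof of Theorem 4.3.* The choice of $m$ ensures that $T/\ell\le m=o(T)$. Unless $Q=K=0$, it also ensures that $m/\log(NT)\to\infty$.

We have $\hat\theta^{(0)}-\theta_0=o_p(r_N)$. So, with probability tending to one, $\theta^*$ is among the boundedly many lattice points within $Cr_N$ of $\theta_0$. It therefore suffices to prove the expansions below for each nonrandom sequence of such points. For such a sequence the $g_{3i}$ are independent, and $\hat W_t$ is $\mathcal F_{t-1}$-measurable on $I_1$.

**Step 1: the ideal instrument.** Write $\gamma_0(z)=\sum_{j\ge1}\gamma_jz^j$. The Cauchy–Schwarz inequality gives
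$$|\tilde u_t|\le Ch_t^{1/2},\qquad |\gamma_0(B)(u_tf_t)|\le h_t^{1/2}\{\gamma_0(B)|f_t|^2\}^{1/2}.$$
Each $\gamma_j$ is a polynomial in $\zeta$ of degree at most $j$ with nonnegative coefficients. Hence $|\partial\gamma_j/\partial\zeta|\le Cj\gamma_j$ at $\zeta_0$. As in Berkes, Horváth and Kokoszka (2003), $\gamma_ju_{t-j}^2/h_t\le(\gamma_ju_{t-j}^2/b_i)^{1/p}$ for every $p\ge1$. So $\dot\gamma_0(B)u_t^2/h_t$ has bounded moments of all orders.

The matrix $\Upsilon$ is nonsingular because $\epsilon_t$ has at least three support points. Since $\det A_t=1$, the matrix $\mathrm EA_t'V_t^{-1}A_t$ is nonsingular, uniformly over the compact range of $\omega_{0i}$. It follows that $\Lambda_i$ is bounded, and that $S_tW_t$ and $W_t$ are $L_{4+\delta}$-bounded. Hence $W_t'(u_t,v_t)'$ is $L_{2+\delta/2}$-bounded and $\mathcal I$ is bounded. By Lemma A.1, $W_t$ has short memory.

By the definition of $\Lambda_i$, we have $\mathrm EA_t'W_t=\mathrm EA_t'V_t^{-1}D_t[\chi]$ in the $\lambda$-columns, and zero in the $\zeta$-columns. Because $x$ is independent of $u$, this expectation is a geometrically decaying filter of $\mathrm Ex_t^\circ$. Since $\sum_{t=1}^T\mathrm Ex_{t-j}^\circ=O(j)$,
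$$\sum_{t=1}^T\mathrm EW_t'A_t=O(1),\qquad\sum_{t\in I_1}\mathrm EW_t'A_t=O(m).\tag{D.1}$$

To bound $\mathcal I^{-1}$, suppose that $s'\mathcal Is\to0$ along unit vectors $s$, partitioned like $\theta$. Put $(k_{1i},k_{2i})'=\Lambda_is$. Both entries of $S_t^{-1}(D_t-A_t\Lambda_i)s$ then tend to zero in mean square, averaged over $(i,t)$.

The first entry is $(f_t's_\lambda-k_{1i})/\sqrt{h_t}$. The constant and the $P+Q$ nonzero entries of $U_t$ are linearly independent, since $\phi_0$ and $\psi_0$ are coprime with exact degrees. Conditioning on $x$ therefore gives $s_\phi,s_\psi\to0$ and shows that the average of $\mathrm E(\chi_t's_\lambda-k_{1i})^2$ tends to zero. Applying $\psi_0(B)$ and Assumption 4.2(iv) gives $s_\beta\to0$. Hence the average of $k_{1i}^2$ also tends to zero.

The second entry now reduces to $\{s_\zeta'\dot\gamma_0(B)u_t^2-k_{2i}\}/h_t$. The constant and the entries of $\dot\gamma_0(B)u_t^2$ are linearly independent. Indeed, by (2.1) a linear relation would give $\dot\tau\nu_0=\tau_0\dot\nu$ for a direction $(\dot\tau,\dot\nu)$. Then $\nu_0$ divides $\dot\nu$, so $\dot\nu=\dot\tau=0$. Thus $s_\zeta\to0$, contradicting $|s|=1$.

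**Step 2: the feasible instrument.** Call an array *negligible* if $\sup\mathrm E\min(1,|Z|)=O(\ell^{-j})$ for every $j$. This property survives multiplication by an array with a bounded moment of positive order. A negligible array bounded in $L_{p'}$ has $L_p$-norm $O(\ell^{-j})$ for all $j$ and all $p<p'$. Note that $r_N\le e^{-\sqrt\ell}$ is negligible.

All filters have geometrically decaying coefficients that are smooth in $\theta$. Hence the errors in the feasible versions of $u_t$, $\tilde u_t$, $U_t$ and $\chi_t$ have $L_{4+\delta}$-norm at most $C(r_N+m^{-1/2}+\rho^t)$. The same bound holds in $L_{2+\delta/2}$ for the errors in $\gamma_0(B)u_t^2$, $\dot\gamma_0(B)u_t^2$ and $\gamma_0(B)(u_tf_t')$. By Lemma A.1, $\hat b_i-b_i$ is negligible. We may therefore replace $\hat b_i$ by $\max(\hat b_i,b_i/2)$, which changes $\hat W_t$ only on an event of negligible probability.

After this replacement, consider the entries of $S_t^{-1}A_t$, $S_t^{-1}D_t[U]$ and $S_t^{-1}(u_t,v_t)'$. They and their feasible versions are $L_{2+\delta/2}$-bounded, and the two differ negligibly for $t\ge\sqrt m$. By Lemma A.1, the averages over $I_0$ of pairwise products of the feasible entries differ negligibly from the population means. The matrices $\Upsilon^{-1}$ and $\Lambda_i$ are smooth functions of those means. So the unclipped estimate differs negligibly from $W_t$ on $I_1$.

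Let $[W_t]$ denote $W_t$ clipped to $[-\ell,\ell]$. Clipping is Lipschitz and bounded by $\ell$, so
$$\sup_{i,\,t\in I_1}\|\hat W_t-[W_t]\|_p=O(\ell^{-j})\qquad\text{for all }p\text{ and }j.\tag{D.2}$$

Let $\Xi_1$ and $\Xi_2$ be the two columns of $\sum_{t\in I_1}\hat W_t'A_t$. We claim that, for every $p$,
$$\|\Xi_1\|_4+\|\Xi_2\|_p=o(\sqrt{mT}).\tag{D.3}$$
There are four contributions:

- Replacing $\hat W_t$ by $[W_t]$ costs $O(T\ell^{-2})$, by (D.2).
- The centered sum of $[W_t]'A_t$ is $O(\ell\sqrt T)$, by Lemma A.1 applied to $[W_t]'A_t/\ell$.
- Clipping changes the mean by at most $CT\ell^{-2}\sup_t\mathrm E|W_t|^3|A_t|=O(T\ell^{-2})$.
- The unclipped mean is $O(m)$, by (D.1).

Each is $o(\sqrt{mT})$, because $\sqrt{mT}\ge T/\sqrt\ell$ and $m=o(T)$.

**Step 3: the score.** Let $\mathcal E_t^\circ$ be $\mathcal E_t$ computed from the infinite past. On $I_1$, the two versions and their first derivatives at $\theta_0$ differ by at most $C\rho^m$ in $L_2$. The effect on $\sqrt{NT}\bar g_3(\theta_0)$ is $O_p(\sqrt{NT}\ell\rho^m)=o_p(1)$. If $Q=K=0$, the two versions coincide once $m\ge P+L$. So we may work with $\mathcal E_t^\circ$.

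Let $\bar u$ be the average of $u_t$ over $I_3$. Let $\bar v$ and $\bar k$ be the averages of $v_t$ and $u_t-\tilde u_t$ over $I_2$. The fixed effects and the term in $\bar u^2$ cancel, leaving
$$\mathcal E_t^\circ(\theta_0)=\big(u_t-\bar u,\ \ v_t-\bar v-2\bar u(u_t-\tilde u_t-\bar k)\big)'.$$
With $\hat W_{2t}'$ denoting the second row of $\hat W_t$,
$$\sum_{I_1}\hat W_t'\mathcal E_t^\circ(\theta_0)=\sum_{I_1}\hat W_t'\binom{u_t}{v_t}-\bar u\,\Xi_1-(\bar v-2\bar u\bar k)\,\Xi_2-2\bar u\sum_{I_1}\hat W_{2t}u_t .$$

The last three terms have mean exactly zero. Indeed, $\bar u$ is centered given the information up to the end of $I_2$, and $\bar v$ is centered given the information up to the end of $I_1$. By (A.1),
$$\|\bar u\|_{4+\delta}+\|\bar v-2\bar u\bar k\|_{2+\delta/2}\le Cm^{-1/2},\qquad\Big\|\sum_{I_1}\hat W_{2t}u_t\Big\|_4\le C\ell\sqrt T.$$
With (D.3) and Hölder's inequality, each of the three terms is $o(\sqrt T)$ in $L_2$.

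The first term differs from $\sum_{t=1}^TW_t'(u_t,v_t)'$ by a martingale with variance $o(T)$. This follows from (D.2), from $m=o(T)$, and from the $L_{2+\delta/2}$-bound on $|S_tW_t|(|\epsilon_t|+|\epsilon_t^2-1|)$, which controls the clipping error.

All these remainders are centered and independent across $i$, and the bounds are uniform in $i$. Therefore
$$\sqrt{NT}\,\bar g_3(\theta_0)=\frac1{\sqrt{NT}}\sum_{i=1}^N\sum_{t=1}^TW_{it}'\binom{u_{it}}{v_{it}}+o_p(1).\tag{D.4}$$
The leading term has variance $\mathcal I$. By (A.1) and Step 1, Lyapunov's theorem applies across $i$.

**Step 4: the Jacobian.** At $\lambda_0$, the infinite-past version of $-\partial e_t/\partial\lambda$ equals $f_t$ plus a constant. Let $\bar f$ be the average of $f_t$ over $I_3$. Differentiation gives
$$-\frac{\partial\mathcal E_t^\circ(\theta_0)}{\partial\theta'}=D_t+A_t\Gamma_i+\begin{pmatrix}0&0\\2u_t(f_t-\bar f)'&0\end{pmatrix}+O_t .$$
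Here $\Gamma_i$ does not depend on $t$ and is $L_2$-bounded. Its first row is $(-\bar f',0)$, and its second row is $\partial\bar s/\partial\theta'$. The term $O_t$ collects the remaining terms, each of which has a factor $\bar u$, so $\|O_t\|_2\le Cm^{-1/2}$.

Multiply by $\hat W_t'$ and sum over $I_1$. In $L_1$, the last three terms contribute $o(T)$ by (D.3), $O(\ell\sqrt T)$ by (A.1), and $O(T\ell m^{-1/2})$, respectively. By (D.2), the first contributes $\sum_{t=1}^TW_t'D_t+o(T)$. Since $W_t'D_t=W_t'V_tW_t+W_t'A_t\Lambda_i$, (D.1) and the LLN give
$$\partial\bar g_3(\theta_0)/\partial\theta'=-\mathcal I+o_p(1).$$
The second derivatives of $\bar g_3$ are $O_p(\ell)$ uniformly near $\theta_0$, and $\ell r_N\to0$. So this approximation holds uniformly on $|\theta-\theta_0|\le2r_N$. Lemma A.2 and (D.4) complete the proof. ∎

*Proof of Proposition 4.2.* Let $\tilde C$ be the average of $\mathrm E\tilde W_t'V_tW_t$. Since $V_tW_t=D_t-A_t\Lambda_i$ and $\Lambda_i$ is bounded, $\tilde C=\tilde\Gamma+o(1)$. The matrix Cauchy–Schwarz inequality gives $\tilde\Omega\succeq\tilde C\,\mathcal I^{-1}\tilde C'$. Multiply on the left by $\tilde\Gamma^{-1}$ and on the right by its transpose. ∎
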